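\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\Sc}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Minimax Theorems in Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimax theorem guarantees that a good strategy exists. We bound the measure of the set of good strategies. Let $F(x,y)\ge0$ be convex in $x$, and continuous and concave in $y$ on a convex body $Y\subset\R^m$. For every log-concave measure $\mu$ that is finite on bounded sets and every $t>0$, we prove that
$$\mu\Big\{x\ \Big|\ \max_{y\in Y}F(x,y)\le t\Big\}\ \ge\ \min_{y\in Y}\int\Big(1-\frac{F(x,y)}t\Big)_+^m\,d\mu(x).$$
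This inequality contains von Neumann's theorem and does not involve the dimension of $x$. Equality occurs for Lebesgue measure on $\R^n$ whenever $n\ge m$. Without convexity in $x$, a version for mixed strategies holds on every finite measure space. We deduce a reverse Minkowski integral inequality and the bound $\mu(\bigcap K_i)\ge\prod(1-e\,\mu(K_i^c))$, with the best constant $e$, for log-concave probability measures on $\R^n$ and convex sets with $\mu(K_i^c)<1/e$. Sharp volume bounds are also obtained for the nonconvex functions $J(x+y)-g(y)$ of Thieu and Yen, when $J$ is semiconcave and $g$ is strongly convex with a larger modulus.
\end{abstract}

\section{Introduction}\label{s1}

For any function $F:X\times Y\to\R$ one has
\begin{equation}\label{weak}
\sup_{y\in Y}\,\inf_{x\in X}F(x,y)\le\inf_{x\in X}\,\sup_{y\in Y}F(x,y).
\end{equation}
The theorems of von Neumann~\cite{vN}, Fan~\cite{Fan} and Sion~\cite{Sion} turn~\eqref{weak} into an equality under hypotheses of convexity type in $x$ and of concavity type in $y$. If only concavity is assumed and $Y$ has dimension $m$, the minimizing player can still secure the lower value by mixing $m+1$ strategies; see Bohnenblust, Karlin and Shapley~\cite{BKS}. For theorems in which topological conditions replace convexity, we refer to Ricceri~\cite{Ric} and Tuy~\cite{Tuy}.

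\medskip
In answer to a question of Ricceri, Thieu and Yen~\cite{TY} recently established the minimax equality on $\R^n\times Y$ for
\begin{equation}\label{ty}
f(x,y)=J(x+y)-g(y).
\end{equation}
Here $J$ is coercive with $L$-Lipschitz gradient, $Y$ is closed and convex, and $g-\frac L2\|\cdot\|^2$ is convex. The function $J$ need not be convex. They also asked for extensions to nonsmooth $J$.

\medskip
Their proof begins by noting that the functions $f(\cdot,y)$ are translates of one another up to constants, so that the infimum of each is known. The same observation gives the volume of every sublevel set of $f(\cdot,y)$. This suggests that a minimax equality may be only the lowest level of an inequality between measures. Put
$$W_t:=\Big\{x\in X\ \Big|\ \sup_{y\in Y}F(x,y)\le t\Big\}.$$
Equality in~\eqref{weak} means that $W_t$ is nonempty for every $t$ above the lower value. For a measure $\mu$ on $X$, the counterpart of~\eqref{weak} is the obvious estimate $\mu(W_t)\le\inf_y\mu\{F(\cdot,y)\le t\}$. We study the opposite direction.

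\medskip
\noindent\textbf{Problem:} \textit{Find a sharp lower bound for $\mu(W_t)$ in terms of the distributions of the individual functions $F(\cdot,y)$.}

\medskip
For nonnegative functions that are continuous and concave in $y$ on a convex body $Y\subset\R^m$, our answer is the quantity
\begin{equation}\label{delta}
\delta_t:=\min_{y\in Y}\int_X\Big(1-\frac{F(x,y)}t\Big)_+^m\,d\mu(x),\qquad t>0,
\end{equation}
where $u_+=\max\{u,0\}$. On any finite measure space there are $m+1$ sets of measure at least $\delta_t$ such that arbitrary points, one from each set, can be mixed with fixed weights to secure the level $t$ (Theorem~\ref{mixed}). If $F$ is convex in $x$ and $\mu$ is log-concave, or just convex in the sense of Borell, then $\mu(W_t)\ge\delta_t$ (Theorem~\ref{pure}). This holds in any dimension of $X$, finite or infinite, and it is sharp when $\dim X\ge m$. For the nonconvex functions~\eqref{ty} with semiconcave $J$, we prove the same inequality for Lebesgue measure when $f\ge0$ and $m=n\ge2$, and a sharp bound of another form when $g$ has a modulus of convexity larger than $L$ (Theorem~\ref{transl}).

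\medskip
These results have two kinds of applications. First, replacing the extrema in~\eqref{weak} by integral norms gives Minkowski's integral inequality. Such iterated integrals are the two-temperature free energies of Ichikawa and Hukushima~\cite{IH}; see also~\cite{Ich}. Corollary~\ref{mink} and Theorem~\ref{transl}(d) reverse Minkowski's inequality for the two classes of functions above. Second, $W_t$ is an intersection of sublevel sets, so lower bounds for its measure are correlation inequalities. The inequality $\mu(\bigcap K_i)\ge\prod\mu(K_i)$ is known for Gaussian measures and symmetric slabs~\cite{Sid}, symmetric convex sets~\cite{Roy}, or centered convex sets~\cite{NT}. Theorem~\ref{prod} gives a product bound for all log-concave probability measures on $\R^n$ and all convex sets of measure greater than $1-1/e$, at the price of a factor $e$ in front of each $\mu(K_i^c)$.

\medskip
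The closest earlier inequalities that we know belong to convex geometry. The bound $|K\cap(-K)|\ge2^{-n}|K|$ of Milman and Pajor~\cite{MP} for centered convex bodies is a bilinear case of Theorem~\ref{pure}. Barvinok and Rudelson~\cite{BR} estimate the volume of a section of the orthant by $m$ affine equations within a factor exponential in $m$ alone. Our proof uses three classical ideas: the perturbation approach to duality~\cite{Roc}, the concavity of the measure of a feasible set as a function of the right-hand side~\cite{Pre,Bor}, and the homothety argument of Rogers and Shephard~\cite{RS1,RS2}. The new step is to apply the last of these to the affine majorants of $F(x,\cdot)$.

\medskip
Section~\ref{s2} contains the theorems and their proofs. The example in Section~\ref{s3} shows that the bound~\eqref{delta} is attained. Section~\ref{s4} lists some open questions.

\section{Main Results}\label{s2}

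We write $|A|$ for Lebesgue measure and $\binom{p+m}m=(p+1)\cdots(p+m)/m!$ for real $p>0$. Whenever the letter $F$ is used below, the following conditions are assumed:
\begin{itemize}
\item[(A1)] $Y\subset\R^m$, $m\ge1$, is a compact convex set with nonempty interior;
\item[(A2)] $F:X\times Y\to[0,\infty)$ is measurable in $x$, and continuous and concave in $y$.
\end{itemize}
We begin with two remarks on the setting.

\begin{remark}
By (A2), suprema over $Y$ can be taken over a countable dense subset, so all the sets that we define from $F$ are measurable. The integral in~\eqref{delta} is lower semicontinuous in $y$ by Fatou's lemma, and continuous if $\mu$ is finite. Hence the minimum is attained. Any function that is bounded below can be made nonnegative by adding a constant.
\end{remark}

\begin{remark}\label{measures}
Let $X$ be a convex Borel subset of a separable Banach space. A Borel measure $\mu$ on $X$ is \textit{convex} if
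$$\mu(C)\ge\min\{\mu(A),\mu(B)\}$$
for all $\tau\in(0,1)$ and all Borel sets with $C\supset(1-\tau)A+\tau B$. It is \textit{log-concave} if this holds with $\mu(A)^{1-\tau}\mu(B)^\tau$ on the right. Both properties pass to restrictions to convex subsets. Measures with log-concave densities on $\R^n$, and Gaussian measures on separable Banach spaces, are log-concave. Conversely, a log-concave probability measure on $\R^n$ has a log-concave density on the affine hull of its support, and its moments are finite. See~\cite{Pre,Bor,Bor2}.
\end{remark}

The first theorem requires no structure on $X$ other than a measure.

\begin{theorem}\label{mixed}
Let $(X,\mu)$ be a finite measure space, let {\rm(A1)} and {\rm(A2)} hold, and let $t>0$. Then there are measurable sets $A_0,\dots,A_m\subset X$ with $\mu(A_i)\ge\delta_t$, and weights $\theta_0,\dots,\theta_m\ge0$ with sum $1$, such that
\begin{equation}\label{mix}
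\max_{y\in Y}\ \sum_{i=0}^m\theta_iF(x_i,y)\le t\qquad\text{for all }x_0\in A_0,\dots,x_m\in A_m.
\end{equation}
\end{theorem}

\noindent{\it Proof.} Dividing $F$ by $t$, we may assume that $t=1$. In the $(m+1)$-dimensional space of affine functions on $\R^m$, let $\K$ be the cone of those that are nonnegative on $Y$, and let $\one$ be the constant function $1$. For $c\in\K$ put
$$A(c):=\{x\in X\mid F(x,y)\le c(y)\ \text{ for all }y\in Y\},$$
and let
$$\Sc:=\{c\in\K\mid\mu(A(c))\ge\delta_1\}.$$
Clearly $\Sc+\K\subset\Sc$. If $c_k\to c$, then $\limsup_kA(c_k)\subset A(c)$. Since $\mu$ is finite, it follows that $\Sc$ is closed.

\smallskip
\noindent{\sc Claim 1.} \textit{For every interior point $z$ of $Y$ there is $c\in\Sc$ with $c(z)=1$.}

\smallskip
The set $B_z:=\{c\in\K\mid c(z)=1\}$ is convex. It is compact because $z$ is interior, and it is $m$-dimensional because $Y$ is bounded. Let $\sigma_z$ be the uniform probability measure on $B_z$.

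Fix $x$ with $u:=F(x,z)<1$. By concavity there is an affine function $\ell$ with $\ell(z)=u$ and $\ell\ge F(x,\cdot)$ on $Y$. As $F\ge0$, we have $\ell\in\K$. Therefore
\begin{equation}\label{homothety}
\ell+(1-u)B_z\subset\{c\in B_z\mid x\in A(c)\}.
\end{equation}
The set on the left has $\sigma_z$-measure $(1-u)^m$. By Fubini's theorem,
\begin{equation}\label{average}
\int_{B_z}\mu(A(c))\,d\sigma_z(c)\ge\int_X(1-F(x,z))_+^m\,d\mu(x).
\end{equation}
The right-hand side is at least $\delta_1$, so some $c\in B_z$ belongs to $\Sc$.

\smallskip
\noindent{\sc Claim 2.} \textit{The function $\one$ lies in the closed convex hull of $\Sc$.}

\smallskip
Otherwise there is a linear functional $\Lambda$ with $\Lambda(\one)<\inf_\Sc\Lambda$. Since $\Sc$ is nonempty and $\Sc+\K\subset\Sc$, this functional is nonzero and is nonnegative on $\K$. The functionals $c\mapsto s\,c(z)$, with $s\ge0$ and $z\in Y$, form a closed convex cone whose dual cone is $\K$. By the bipolar theorem, $\Lambda$ is one of them. Thus there are $z\in Y$ and $\eta>0$ such that $c(z)\ge1+\eta$ for all $c\in\Sc$.

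Take an interior point $z_0$ of $Y$ and $\tau\in(0,1)$ with $(1-\tau)(1+\eta)>1$. The point $z'=(1-\tau)z+\tau z_0$ is interior, and $c(z')\ge(1-\tau)c(z)>1$ for all $c\in\Sc$. This contradicts Claim~1.

\smallskip
\noindent{\sc Claim 3.} \textit{Some convex combination of $m+1$ elements of $\Sc$ is at most $1$ on $Y$.}

\smallskip
By Claim~2 and Carath\'eodory's theorem, $\one$ is a limit of convex combinations $\sum_{i=0}^{m+1}\theta_i^kc_i^k$ with $c_i^k\in\Sc$. We may assume that $\theta_i^k\to\theta_i$ for each $i$. All terms are nonnegative on $Y$. Hence, if $\theta_i>0$, the sequence $(c_i^k)_k$ is bounded, and we may assume that it converges to some $c_i\in\Sc$. Discarding the other terms, we get
$$\bar c:=\sum_{\theta_i>0}\theta_ic_i\le1\quad\text{on }Y.$$
Let $Q$ be the convex hull of these $c_i$, and let $s\ge0$ be the largest number with $\bar c-s\one\in Q$. This point lies in a face of $Q$ of dimension at most $m$, possibly $Q$ itself. So it is a convex combination of at most $m+1$ of the $c_i$, which proves the claim.

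\smallskip
Write the combination in Claim~3 as $\sum_{i=0}^m\theta_ic_i$. The sets $A_i:=A(c_i)$ have measure at least $\delta_1$ and satisfy~\eqref{mix}.
$\hfill\Box$

\medskip
Under convexity, one set of pure strategies can replace the $m+1$ sets, with no loss of measure.

\begin{theorem}\label{pure}
Let $X$ be a convex Borel subset of a separable Banach space, and let $\mu$ be a convex measure on $X$ that is finite on bounded sets. Suppose that {\rm(A1)} and {\rm(A2)} hold and that $F(\cdot,y)$ is convex for every $y\in Y$. Then, for every $t>0$,
\begin{equation}\label{main}
\mu\Big\{x\in X\ \Big|\ \max_{y\in Y}F(x,y)\le t\Big\}\ \ge\ \min_{y\in Y}\int_X\Big(1-\frac{F(x,y)}t\Big)_+^m\,d\mu(x).
\end{equation}
In particular, if $\mu(X)=1$ and $\int_XF(x,y)\,d\mu(x)\le\varepsilon\le t$ for all $y\in Y$, then
\begin{equation}\label{markov}
\mu(W_t)\ge(1-\varepsilon/t)^m.
\end{equation}
\end{theorem}

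\noindent{\it Proof.} Let $t=1$, and suppose first that $\mu$ is finite. In the notation of the previous proof, convexity in $x$ gives
$$A((1-\tau)c+\tau c')\supset(1-\tau)A(c)+\tau A(c').$$
As $\mu$ is a convex measure, the set $\Sc$ is convex. It is also closed, so $\one\in\Sc$ by Claim~2. This is~\eqref{main}.

In general, let $I(y)$ be the integral in~\eqref{main}, and let $I_k(y)$ be the same integral over $\{x\in X\mid\|x\|\le k\}$. The finite case gives $\mu(W_1)\ge\min_YI_k$. If $a<\min_YI$, the relatively open sets $\{I_k>a\}$ increase with $k$ and cover the compact set $Y$. Hence $\min_YI_k>a$ for some $k$, and~\eqref{main} follows.

Finally, \eqref{markov} follows from~\eqref{main} by Jensen's inequality, because $u\mapsto(1-u)_+^m$ is convex and nonincreasing.
$\hfill\Box$

\begin{remark}
Two known results are special cases.

(i) Let $X\subset\R^n$ be a convex body, $\mu$ Lebesgue measure, and $F$ jointly continuous. If $t>\max_y\min_xF$, then the integral in~\eqref{main} is positive for every $y$, so $W_t\ne\emptyset$. This is the minimax theorem for continuous convex-concave functions.

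(ii) Let $\mu$ be the uniform probability measure on a convex body $K\subset\R^n$ with barycenter $0$. Let $Y$ be the polar body of $K$, and $F(x,y)=1-\langle x,y\rangle$ on $K\times Y$. Then~\eqref{markov}, with $\varepsilon=1$ and $t=2$, is the inequality $|K\cap(-K)|\ge2^{-n}|K|$ of~\cite{MP}.
\end{remark}

\begin{corollary}\label{mink}
Let $X\subset\R^n$ be a convex Borel set with nonempty interior. Suppose that {\rm(A1)} and {\rm(A2)} hold and that $F$ is convex in $x$.
\begin{itemize}
\item[\rm(a)] If $X=\R^n$ and $F$ is positively homogeneous of degree $d\ge1$ in $x$, then the sets $K_y=\{F(\cdot,y)\le1\}$ satisfy
\begin{equation}\label{vol}
\min_{y\in Y}|K_y|\le\binom{n/d+m}m\,\Big|\bigcap_{y\in Y}K_y\Big|.
\end{equation}
\item[\rm(b)] For every real $p\ge n+1$, with no homogeneity assumption,
\begin{equation}\label{revmink}
\min_{y\in Y}\int_XF(x,y)^{-p}\,dx\le\binom{p+m}m\int_X\Big(\max_{y\in Y}F(x,y)\Big)^{-p}dx.
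\end{equation}
\end{itemize}
For $m\le n$, the constant in~\eqref{revmink} is best possible, and so is the constant in~\eqref{vol} when $d=1$.
\end{corollary}

\noindent{\it Proof.} If a function $G\ge0$ satisfies $\mu\{G\le u\}=u^p\mu\{G\le1\}$ for all $u>0$, then
\begin{equation}\label{beta}
\int(1-G)_+^m\,d\mu=\int_0^1m(1-u)^{m-1}\mu\{G\le u\}\,du=\binom{p+m}m^{-1}\mu\{G\le1\}.
\end{equation}
With $p=n/d$, this turns~\eqref{main} into~\eqref{vol}.

For (b), equip the convex cone $\widetilde X=\{(sx,s)\mid x\in X,\ s>0\}$ with the log-concave measure $d\mu=s^{p-n-1}\,dw\,ds$, where $w=sx$. The function $\widetilde F((w,s),y)=sF(w/s,y)$ is convex in $(w,s)$ and satisfies (A2). For every measurable $G\ge0$ on $X$,
$$\mu\{(w,s)\mid sG(w/s)\le u\}=\int_X\int_0^{u/G(x)}s^{p-1}\,ds\,dx=\frac{u^p}p\int_XG^{-p}\,dx.$$
Thus~\eqref{revmink} follows from~\eqref{beta} and Theorem~\ref{pure} applied to $\widetilde F$. Sharpness is proved in Section~\ref{s3}.
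$\hfill\Box$

\medskip
For instance, let $M_0,\dots,M_m$ be positive definite matrices. By (a), some convex combination $M$ of them defines an ellipsoid $\{\langle Mx,x\rangle\le1\}$ that contains $\bigcap_i\{\langle M_ix,x\rangle\le1\}$ and has at most $\binom{n/2+m}m$ times its volume. For fixed $m$, this factor is polynomial in $n$.

\begin{remark}
Both extrema can be replaced by integrals. Put $\|G\|_{-p}=(\int_XG^{-p})^{-1/p}$, and let $\|\cdot\|_q$, $q>0$, refer to the uniform probability measure on $Y$. In the setting of (b), the function $D(y)=\|F(\cdot,y)\|_{-p}$ is nonnegative and concave, by Minkowski's inequality for negative exponents. So $\{D\ge u\max D\}$ contains a translate of $(1-u)Y$ for $0<u<1$, which gives $(\max D)^q\le\binom{q+m}m\|D\|_q^q$. Together with~\eqref{revmink}, this yields
$$\big\|\,\|F\|_q\,\big\|_{-p}\le\binom{p+m}m^{1/p}\binom{q+m}m^{1/q}\big\|\,\|F\|_{-p}\,\big\|_q.$$
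The constant tends to $1$ as $p,q\to\infty$. We do not claim that it is optimal for finite $q$.
\end{remark}

When the maximizing player has finitely many pure strategies and $\mu$ is log-concave, \eqref{markov} has a variant in which each strategy contributes its own factor. In part (a) below, the bounds given by Markov's inequality multiply as if the functions were independent.

\begin{theorem}\label{prod}
Let $\mu$ be a log-concave probability measure on $\R^n$.
\begin{itemize}
\item[\rm(a)] If $f_1,\dots,f_N:\R^n\to[0,\infty)$ are convex and $\varepsilon_i:=\int f_i\,d\mu<1$ for all $i$, then
\begin{equation}\label{prodf}
\mu\Big\{\max_if_i\le1\Big\}\ge\prod_{i=1}^N(1-\varepsilon_i).
\end{equation}
\item[\rm(b)] If $K_1,\dots,K_N\subset\R^n$ are convex Borel sets whose complements satisfy $\mu(K_i^c)<1/e$, then
\begin{equation}\label{prodK}
\mu\Big(\bigcap_{i=1}^NK_i\Big)\ge\prod_{i=1}^N\big(1-e\,\mu(K_i^c)\big).
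\end{equation}
Statement {\rm(b)}, for all $n$ and $N$, becomes false if $e$ is replaced in both places by a smaller positive constant.
\end{itemize}
\end{theorem}

\noindent{\it Proof.} (a) Adding the zero function if necessary, we may assume that $N\ge2$. The function
$$\Phi(c):=\mu\{f_i\le c_i\ \text{ for all }i\},\qquad c\in\R^N,$$
is log-concave and nondecreasing in each variable. Apply~\eqref{markov} to $F(x,y)=\sum_iy_if_i(x)$ on the standard simplex, with $\max_i\varepsilon_i<t<1$. It shows that $\Phi>0$ near $\one=(1,\dots,1)$. Hence $\log\Phi$ has a supergradient $a\in[0,\infty)^N$ at $\one$, that is,
$$\Phi(c)\le\Phi(\one)\,e^{\langle a,c-\one\rangle}\qquad\text{for all }c.$$
Take $b_i>a_i$, multiply by $\prod_ib_ie^{-b_ic_i}$, and integrate over $[0,\infty)^N$. Since $f_i\ge0$, Fubini's theorem gives
$$\int e^{-\sum_ib_if_i}\,d\mu\le\Phi(\one)\prod_{i=1}^N\frac{b_i\,e^{-a_i}}{b_i-a_i}.$$
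By Jensen's inequality, the left-hand side is at least $e^{-\sum_ib_i\varepsilon_i}$. Therefore
$$\Phi(\one)\ge\prod_{i=1}^N\Big(1-\frac{a_i}{b_i}\Big)e^{a_i-b_i\varepsilon_i}.$$
If $a_i,\varepsilon_i>0$, the choice $b_i=a_i/\varepsilon_i$ makes the $i$th factor equal to $1-\varepsilon_i$. If $a_i=0$, let $b_i\downarrow0$. If $a_i>0=\varepsilon_i$, let $b_i\to\infty$. In these two cases the limit of the factor is at least $1$. This proves~\eqref{prodf}.

\smallskip
(b) The case of a point mass is trivial, so by Remark~\ref{measures} we may assume that $\mu$ has a density. Approximating from inside, we may also assume that each $K_i$ is a polytope. We use Gr\"unbaum's inequality in its log-concave form: a closed half-space containing the barycenter of a log-concave probability measure has measure at least $1/e$; see~\cite{Gru,LV}.

\smallskip
\noindent{\sc Claim.} \textit{For every polytope $K$ with nonempty interior and every $\eta>0$, there is a convex function $f:\R^n\to[0,\infty)$ such that $\{f\le1\}$ equals $K$ up to a $\mu$-null set and $\int f\,d\mu\le e\,\mu(K^c)+\eta$.}

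\smallskip
We obtain $f$ from a partition into convex cells selected by a variational problem. This device is familiar from optimal transport and from information design~\cite{AHA,DK}. Describe $K$ by affine inequalities $\ell_j\le0$, one for each facet. Discard those with $\mu\{\ell_j>0\}=0$, and let $\ell_1,\dots,\ell_r$ remain. If $r=0$, take $f=0$. Otherwise, for $s\in(0,\infty)^r$ put
$$f_s:=\max_j(1+s_j\ell_j)_+,\qquad E(s):=\int f_s\,d\mu-\frac\eta r\sum_{j=1}^r\log s_j.$$
Each set $\{f_s\le1\}$ equals $K$ up to a null set. Since $\int f_s\,d\mu\ge s_j\int(\ell_j)_+\,d\mu$ for each $j$, and the last integrals are positive, $E$ attains its minimum at some $s\in(0,\infty)^r$.

The affine functions $0,\,1+s_1\ell_1,\dots,1+s_r\ell_r$ are distinct, so any two of them agree only on a null set. Let $C_j$ be the open convex set where $1+s_j\ell_j$ is strictly the largest. Differentiating $E$ under the integral sign gives
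$$\int_{C_j}s_j\ell_j\,d\mu=\frac\eta r\qquad(j=1,\dots,r).$$
Thus $\mu(C_j)>0$, and $\ell_j$ is positive at the barycenter of the restriction of $\mu$ to $C_j$. By Gr\"unbaum's inequality,
$$\mu(C_j)\le e\,\mu(C_j\cap\{\ell_j>0\})\le e\,\mu(C_j\setminus K).$$
The sets $C_j$ are disjoint, and $f_s=0$ almost everywhere outside their union. Hence
$$\int f_s\,d\mu=\sum_{j=1}^r\Big(\mu(C_j)+\frac\eta r\Big)\le e\,\mu(K^c)+\eta,$$
which proves the claim.

\smallskip
Apply the claim to each $K_i$ with $\eta$ small, use~\eqref{prodf}, and let $\eta\downarrow0$. This gives~\eqref{prodK}.

For the last assertion, let $\mu$ be uniform on the simplex $\{x\in[0,\infty)^N\mid\sum_ix_i=1\}$, and let $K_i=\{x_i<1/N\}$. The intersection of these sets misses the simplex, while $\mu(K_i^c)=(1-1/N)^{N-1}\to1/e$. If $e$ is replaced by a smaller positive constant, then for large $N$ the hypothesis holds and the product is positive, although the left-hand side is zero.
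$\hfill\Box$

\medskip
We now return to the functions~\eqref{ty}. They are not convex in $x$, so Theorem~\ref{pure} does not apply. Their translation structure nevertheless gives bounds for pure strategies.

\begin{theorem}\label{transl}
Let $\mathcal H$ be a real Hilbert space, $Y\subset\mathcal H$ a nonempty closed convex set, and $0<L\le\lambda$. Let $J:\mathcal H\to\R$ and $g:Y\to\R$ be continuous functions such that
$$\tfrac L2\|\cdot\|^2-J\quad\text{and}\quad g-\tfrac\lambda2\|\cdot\|^2\quad\text{are convex}.$$
Put $f(x,y)=J(x+y)-g(y)$ and $W_t=\{x\mid\sup_{y\in Y}f(x,y)\le t\}$, and let $\bar y$ be the minimizer of $g$ on $Y$.
\begin{itemize}
\item[\rm(a)] One has $\inf_x\sup_yf=\sup_y\inf_xf$. If $J$ attains its infimum, then $f$ has a saddle point.
\item[\rm(b)] If $\mathcal H=\R^n$ and $\lambda>L$, then for every $t\in\R$,
\begin{equation}\label{level}
|W_t|\ge(1-L/\lambda)^{n/2}\,\big|\{f(\cdot,\bar y)\le t\}\big|.
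\end{equation}
\item[\rm(c)] If $\mathcal H=\R^n$, $n\ge2$ and $f\ge0$, then for every $t>0$,
$$|W_t|\ge\int_{\R^n}\Big(1-\frac{f(x,\bar y)}t\Big)_+^n\,dx.$$
\item[\rm(d)] Let $\mathcal H=\R^n$ and $\lambda>L$, and let $Y$ have nonempty interior. For $\alpha,\beta>0$ with $\int e^{-\alpha J}<\infty$, put
$$U=-\frac1\alpha\log\int_{\R^n}\Big(\int_Ye^{\beta f}\,dy\Big)^{-\alpha/\beta}dx,\qquad
V=\frac1\beta\log\int_Y\Big(\int_{\R^n}e^{-\alpha f}\,dx\Big)^{-\beta/\alpha}dy.$$
Then
\begin{equation}\label{temp}
0\le U-V\le\frac n2\Big(\frac1\alpha+\frac1\beta\Big)\log\frac\lambda{\lambda-L}.
\end{equation}
\end{itemize}
Equality holds in~\eqref{level} and in the upper bound of~\eqref{temp} for $J=\frac L2\|\cdot\|^2$, $g=\frac\lambda2\|\cdot\|^2$ and $Y=\R^n$.
\end{theorem}

\noindent{\it Proof.} Subtracting the same constant from $J$ and $g$, we may assume that $g(\bar y)=0$. Then $g(y)\ge\frac\lambda2\|y-\bar y\|^2$ on $Y$. Put $\rho=(1-L/\lambda)^{1/2}$. For each $z$ choose a subgradient $\zeta(z)$ of $\frac L2\|\cdot\|^2-J$ at $z$, and set
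$$\xi(z):=Lz-\zeta(z),\qquad T(z):=z-\frac{1-\rho}L\,\xi(z)=\rho z+\frac{1-\rho}L\,\zeta(z).$$
Since $\zeta$ is monotone,
\begin{equation}\label{expand}
\|T(z)-T(z')\|\ge\rho\|z-z'\|.
\end{equation}
Write $\xi=\xi(z)$. The subgradient inequality reads $J(z+k)\le J(z)+\langle\xi,k\rangle+\frac L2\|k\|^2$. Hence, for all $h$,
\begin{align}
J(T(z)+h)&\le J(z)-\frac{\|\xi\|^2}{2L}+\frac L2\Big\|h+\frac\rho L\,\xi\Big\|^2\label{parab}\\
&=J(z)+\frac\lambda2\|h\|^2-\frac1{2\lambda}\|\xi-\lambda\rho h\|^2.\notag
\end{align}
Taking $h=y-\bar y$, we obtain
\begin{equation}\label{improve}
\sup_{y\in Y}f(T(z)-\bar y,\,y)\le J(z)\qquad\text{for all }z\in\mathcal H.
\end{equation}

(a) By~\eqref{improve}, $\inf_x\sup_yf\le\inf J=\inf_xf(x,\bar y)$, which gives the equality. If $z$ minimizes $J$, then $(T(z)-\bar y,\bar y)$ is a saddle point.

\smallskip
(b) By~\eqref{expand} and~\eqref{improve}, the set $\{J\le t\}$ is the image of a subset of $W_t$ under a $\rho^{-1}$-Lipschitz map. So $|\{J\le t\}|\le\rho^{-n}|W_t|$. Since $f(\cdot,\bar y)$ is a translate of $J$, this is~\eqref{level}.

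\smallskip
(c) Put $v=\inf J$. The hypothesis $f\ge0$ gives $0\le g\le v$ on $Y$. If $v=0$, then $Y=\{\bar y\}$ and the assertion is obvious. If $t\le v$, the integral vanishes. So let $0<v<t$. For $w>0$,
$$f(x,y)\le J(x+y)-(1+w/v)\,g(y)+w.$$
The function $(1+w/v)g$ is strongly convex with modulus $(1+w/v)L$. Part (b), applied with this function at the level $t-w$, gives
$$|\{J\le t-w\}|\le\Big(\frac{w+v}w\Big)^{n/2}|W_t|.$$
As $n\ge2$, we have $w^{n/2-1}\le(w+v)^{n/2-1}$. Therefore
$$\int_{\R^n}(t-J)_+^n\,dx=\int_0^{t-v}nw^{n-1}|\{J\le t-w\}|\,dw\le|W_t|\int_0^{t-v}n(w+v)^{n-1}\,dw\le t^n|W_t|.$$

(d) The inequality $V\le U$ is Minkowski's integral inequality with exponent $-\alpha/\beta$. Put $Z=\int_Ye^{-\beta g}$. By translation invariance,
$$V=\frac1\beta\log Z-\frac1\alpha\log\int e^{-\alpha J}.$$
Let $\nu$ be the probability measure $Z^{-1}e^{-\beta g}\,dy$ on $Y$, and let $b$ be its barycenter. The measure $\nu$ has a log-concave density with respect to the centered Gaussian measure $\gamma$ with covariance $(\beta\lambda)^{-1}I$. For such measures, Harg\'e's inequality~\cite{Har} states that $\int\varphi(y-b)\,d\nu(y)\le\int\varphi\,d\gamma$ for every convex function $\varphi$. We apply it to
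$$\varphi(h)=\exp\Big(\frac{\beta L}2\Big\|h+\frac\rho L\,\xi\Big\|^2\Big),\qquad\text{for which}\quad\int\varphi\,d\gamma=\rho^{-n}e^{\beta\|\xi\|^2/(2L)}.$$
By~\eqref{parab}, the function $P(x)=\frac1\beta\log\int_Ye^{\beta f(x,y)}\,dy$ then satisfies
$$P(T(z)-b)\le J(z)+C,\qquad C:=\frac1\beta\log(Z\rho^{-n}).$$
As in (b), it follows that $|\{P\le t+C\}|\ge\rho^n|\{J\le t\}|$ for all $t$. Hence $\int e^{-\alpha P}\ge\rho^ne^{-\alpha C}\int e^{-\alpha J}$, which is the upper bound in~\eqref{temp}.

\smallskip
For the quadratic functions in the last assertion, $\sup_yf(x,y)=J(x/\rho)$ and $P(x)=J(x/\rho)+C$. Both equalities follow.
$\hfill\Box$

\medskip
The hypothesis on $J$ holds when $\nabla J$ is $L$-Lipschitz. It also holds for nonsmooth functions such as finite minima of these. Thus the elementary part (a) covers the three theorems of~\cite{TY} with $L>0$, and parts (b)--(d) are their quantitative forms.

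\section{An Illustrative Example}\label{s3}

The following functions give equality in~\eqref{main} at all levels simultaneously.

\begin{example}
Let $1\le m\le n$ and $a\ge0$. Let $X=\{x\in\R^{n+1}\mid x_0+\dots+x_n=0\}$, identified with $\R^n$ and equipped with Lebesgue measure. Let $Y$ be the standard $m$-dimensional simplex, with barycenter $z$. Split $\{0,\dots,n\}$ into nonempty blocks $I_0,\dots,I_m$ of sizes $n_0,\dots,n_m$, and define
$$F(x,y)=\sum_{i=0}^my_i\,\max_{j\in I_i}\,(a+n_ix_j)_+.$$
This function is nonnegative, convex in $x$, and affine in $y$.

\smallskip
\noindent{\sc Claim.} \textit{For every $t>0$, equality holds in~\eqref{main}, and the minimum there is attained at $z$.}

\smallskip
Identify $c\in\K$ with its values $c_0,\dots,c_m\ge0$ at the vertices of $Y$. Then
$$A(c)=\{x\in X\mid x_j\le(c_i-a)/n_i\ \text{ for all }i\text{ and all }j\in I_i\}.$$
The upper bounds for the coordinates add up to $(m+1)(c(z)-a)$. So $A(c)$ is empty if $c(z)<a$, and otherwise it is a translate of a fixed simplex dilated by $c(z)-a$. Thus, with a constant $\omega>0$,
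$$|A(c)|=\omega\,(c(z)-a)_+^n,\qquad|W_t|=\omega\,(t-a)_+^n.$$

Since $F$ is affine in $y$, the inclusion~\eqref{homothety} is an equality, and its right-hand side has at most one point when $u\ge1$. Hence~\eqref{average} is an equality too. Applied to $F/t$ at an interior point $y$, it gives
$$I(y):=\int_X\Big(1-\frac{F(x,y)}t\Big)_+^m\,dx=\omega\int_{B_y}(t\,c(z)-a)_+^n\,d\sigma_y(c).$$
In particular, $I(z)=|W_t|$. The barycenter of the simplex $B_y$ has coordinates $1/((m+1)y_i)$, so
$$\int_{B_y}c(z)\,d\sigma_y(c)=\frac1{(m+1)^2}\sum_{i=0}^m\frac1{y_i}\ge1.$$
By Jensen's inequality, $I(y)\ge I(z)$ for all interior $y$. The function $I$ is convex, so $z$ minimizes it on the whole of $Y$. This proves the claim.

\smallskip
For $a=0$, the function $F$ is homogeneous of degree $1$ in $x$. The claim and~\eqref{beta} then give equality in~\eqref{vol}. They also show that the exponent $m$ in~\eqref{main} cannot be lowered. If moreover $m=n$, then $K_z$ is the difference body of the simplex $\bigcap_yK_y$, and the constant $\binom{2n}n$ is that of Rogers and Shephard~\cite{RS1}.

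\smallskip
For $a=1$, multiply the relations $I(y)\ge I(z)=|W_t|$ by $p\,t^{-p-1}$ and integrate over $t>0$. For $u>0$ one has
$$\int_0^\infty\Big(1-\frac ut\Big)_+^m\,p\,t^{-p-1}\,dt=\binom{p+m}m^{-1}u^{-p},\qquad\int_u^\infty p\,t^{-p-1}\,dt=u^{-p}.$$
We obtain equality in~\eqref{revmink}. Both sides are positive and finite, because $|W_t|=\omega(t-1)_+^n$ and $p>n$.
\end{example}

\section{Concluding Remarks}\label{s4}

For nonnegative convex-concave functions, the minimax equality follows from an inequality between measures that involves only the dimension of the maximizing player. Without convexity in $x$, the same bound holds for mixed strategies. For the functions of Thieu and Yen, it holds for pure strategies under the assumptions of Theorem~\ref{transl}(c).

\medskip
We have not determined the best constants in Corollary~\ref{mink} for $m>n$, nor classified the cases of equality. We also do not know whether the factor $e$ in~\eqref{prodK} can be lowered when all the numbers $\mu(K_i^c)$ are small.

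\medskip
The proof of Theorem~\ref{pure} uses convexity in $x$ only to show that $c\mapsto\mu(A(c))$ is quasiconcave. It would be useful to identify further classes of nonconvex functions with this property, since each of them satisfies~\eqref{main} on a finite measure space.

\end{document}
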